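\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\si{\sigma}\def\ga{\gamma}\def\la{\lambda}\def\om{\omega}
\def\ep{\varepsilon}\def\vt{\vartheta}
\def\E{{\rm E}}\def\RR{\mathbb{R}}
\def\cG{\mathcal{G}}\def\cM{\mathcal{M}}
\def\CP{{\rm CP}}\def\WCP{{\rm WCP}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Worst-Case Coverage of Bayesian Small Area Models\\ Shrinking Both Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinking the estimated sampling variances in the Fay-Herriot model has been recommended as a way to obtain accurate credible intervals.
We ask what coverage it can guarantee when the normal model for the area means is correct and only the prior for the variances is wrong.
The number of areas tends to infinity, with a common sample size $n$.
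We prove that the worst-case coverage is zero for every smooth finite-dimensional family of prior densities that satisfies moment and identifiability conditions and either is a scale family or has support reaching zero.
For a small positive random effect variance, an arbitrarily small error in the prior can make the interval of each area shrink to its regression value.
For the inverse gamma prior of Sugasawa, Tamae and Kubokawa, we give explicit examples for $n\ge7$ and a sharp threshold as $n\to\infty$.
Neither extreme amount of shrinkage fails in this way.
Complete pooling of the variances has worst-case coverage $91.4\%$ at the $95\%$ level, and no pooling has positive worst-case coverage for $n\ge3$.
\end{abstract}

\section{Introduction}
Model-based estimates for small areas are usually published with intervals, so it matters how much those intervals depend on the less certain parts of the model.
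The standard area-level model is that of Fay and Herriot (1979), and Rao and Molina (2015) give an account of its extensions.
It treats the sampling variances as known, although they have to be estimated from the same small samples as the means.

Several authors have therefore modeled the two jointly.
Let $X_i$ be the direct estimate in area $i$, let $S_i^2$ estimate its variance from a sample of size $n$, and let $z_i\in\RR^p$ be a vector of covariates.
The models have the form
\begin{equation}\label{model}
\begin{split}
&X_i\mid\theta_i,\si_i^2\sim N(\theta_i,\si_i^2),\qquad \theta_i\sim N(z_i'\beta,\tau^2),\\
&(n-1)S_i^2\mid\si_i^2\sim\si_i^2\chi^2_{n-1},\qquad \si_i^2\sim\pi_\xi,\qquad i=1,\ldots,m,
\end{split}
\end{equation}
and differ in the variance prior $\pi_\xi$.
You and Chapman (2006) used a vague prior, which does not pool the variances.
Hwang, Qiu and Zhao (2009) used a log-normal prior, and Maiti, Ren and Sinha (2014) an inverse gamma prior with unknown shape and scale.
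Sugasawa, Tamae and Kubokawa (2017), hereafter STK, took $\si_i^2\sim IG(a,b\ga)$, with density proportional to $(\si_i^2)^{-a-1}\exp(-b\ga/\si_i^2)$, and a flat prior on $(\beta,\tau^2,\ga)$.
They recommended $a=2$ and $b=1/n$.
In their simulations the $95\%$ intervals were close to nominal even for uniformly distributed variances, while the model without pooling covered about $93\%$ of the time.
This raises the question whether such accuracy can be guaranteed, perhaps with a better choice of $a$ or a richer family of priors.

The corresponding question for the means is well understood when the variances are known.
Coverage can be poor for a single outlying area (Burris and Hoff, 2020).
On average over areas, however, the usual $95\%$ empirical Bayes interval has limiting coverage of about $74\%$ at worst, whatever the distribution of the means with the given variance (Armstrong, Koles\'ar and Plagborg-M{\o}ller, 2022).
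The variances in (\ref{model}) are incidental parameters in the sense of Neyman and Scott (1948).
A wrong prior for such parameters generally biases the common parameters, typically by order $1/n$ (Arellano and Bonhomme, 2009), and nonparametric estimation of the prior removes the bias (Kiefer and Wolfowitz, 1956).
Ignatiadis and Sen (2025) take the nonparametric route for variances in multiple testing.
We know of no earlier determination of the worst-case average coverage of (\ref{model}).

We show that it is zero for the STK model, and that no regular parametric enlargement of the inverse gamma prior improves on this.
The bias can carry the posterior of $\tau^2$ all the way to the boundary, after which the direct estimate of an area has no effect on its own interval.
The reason is geometric.
Apart from a directional effect, adding a small random effect looks like adding a constant to every $\si_i^2$.
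A family of priors can separate the two to first order only if it can itself be translated, and a prior whose support reaches zero cannot be translated to the left.

Section \ref{sec:main} states the general impossibility theorem and then treats the STK prior in detail.
Section \ref{sec:safe} gives positive guarantees for four other procedures, including the one without pooling that STK compared with.
Section \ref{sec:conc} contains concluding remarks, and all proofs are in the Appendix.

\section{Collapse of the posterior under parametric variance priors}\label{sec:main}

\subsection{Model settings and worst-case coverage}
The data are generated as follows.
The triples $(z_i,u_i,\si_i^2)$ are independent and identically distributed with independent components, $u_i\sim N(0,\tau_0^2)$, $\si_i^2\sim G$, and $\theta_i=z_i'\beta_0+u_i$.
Given these, $X_i$ and $S_i^2$ are independent with the distributions in (\ref{model}), and $n\ge2$.
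The covariates are bounded and $P(z_i'c=0)=0$ for every $c\ne0$; an intercept, with or without continuous covariates, is an example.
The distribution $G$ belongs to
$$
\cG=\{G \text{ on } (0,\infty):\ \E_G(\si^2+\si^{-2})<\infty\}.
$$

The analyst uses (\ref{model}), where $\xi$ ranges over an open set $\Xi\subset\RR^d$ and $\pi_\xi$ is weakly continuous in $\xi$.
The prior on $(\beta,\tau^2,\xi)$ has a positive density.
It may be improper, provided that the posterior is almost surely proper for large $m$; we check this in the Appendix for the flat priors used below.
Thus the only error in the model is that $G$ need not be one of the $\pi_\xi$.

Let $\CP_m$ be the probability that $\theta_1$ lies in its equal-tailed credible interval of level $1-\alpha$.
By symmetry, this is the expected proportion of areas covered, the quantity reported by STK.
We write $\kappa=\Phi^{-1}(1-\alpha/2)$ and define the worst-case coverage as
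$$
\WCP=\inf_{G\in\cG,\ \tau_0>0}\ \liminf_{m\to\infty}\CP_m .
$$
Note that $G$ and $\tau_0$ are held fixed as $m\to\infty$.
We say that the posterior \emph{collapses} if, almost surely, the posterior of $\tau^2$ converges to the point mass at $0$ and the posterior of each fixed $\theta_i$ converges to the point mass at $z_i'\beta_0$.
When $\tau_0>0$, collapse implies $\CP_m\to0$ at every level.

\subsection{General families of priors}
Let $\phi_v$ be the $N(0,v)$ density.
For $t\ge0$ and a measure $Q$ on $(0,\infty)$, put
\begin{equation}\label{f}
f_{t,Q}(y)=\int\phi_{t+\la}(y_1)\prod_{j=2}^n\phi_\la(y_j)\,Q(d\la),\qquad y\in\RR^n .
\end{equation}
This is the likelihood of one area when $\tau^2=t$ and $\si_i^2\sim Q$, with $y_1=X_i-z_i'\beta$ and $\sum_{j\ge2}y_j^2=(n-1)S_i^2$.
We call the family \emph{regular} on a nonempty open set $\Xi_0\subset\Xi$ if the following conditions hold.
\begin{itemize}
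\item[(C1)] For $\xi\in\Xi_0$, $\pi_\xi$ has a Lebesgue density, and $\int(\la+\la^{-n/2-2})\pi_\xi(d\la)$ is locally bounded in $\xi$.
\item[(C2)] The map $(t,\xi)\mapsto f_{t,\pi_\xi}\in L^1(\RR^n)$ is twice continuously differentiable on $[0,\infty)\times\Xi_0$, and at $t=0$ its $d$ partial derivatives in $\xi$ are linearly independent.
\item[(C3)] If $\xi_k\in\Xi$, $\xi\in\Xi_0$ and $\pi_{\xi_k}\to\pi_\xi$ weakly, then $\xi_k\to\xi$.
\end{itemize}
A left translate of $\pi$ is the distribution of $\la-s$, where $\la\sim\pi$ and $s>0$.
Our main result is the following.

\begin{thm}\label{thm:gen}
Let the family be regular on $\Xi_0$, and let $\xi_0\in\Xi_0$.\\
{\rm (a)} Suppose that no left translate of $\pi_{\xi_0}$ belongs to the family.
Then for every $\ep>0$ there are $\xi_1\in\Xi_0$, $G\in\cG$ and $\tau_1>0$ such that
$$
1-\ep\le dG/d\pi_{\xi_1}\le1+\ep
$$
and the posterior collapses whenever $0<\tau_0<\tau_1$.
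In particular, $\WCP=0$.\\
{\rm (b)} Suppose that all sufficiently small translates of $\pi_{\xi_0}$, in both directions, belong to the family.
Then for every $G\in\cG$ and $\tau_0>0$, the posterior probability of some neighborhood of $(\tau^2,\xi)=(0,\xi_0)$ tends to zero almost surely.
\end{thm}

The hypothesis of (a) is automatic if the support of $\pi_{\xi_0}$ reaches zero, however many hyperparameters there are.
It is also automatic for a scale family, since rescaling changes the interquartile range and translation does not.
Part (b) shows that translation is the real obstruction to this local construction.

The conditions hold for the usual priors.
The $j$-th derivative in $t$ of the normal kernel in (\ref{f}) has $L^1$ norm at most $C\la^{-j}$, and differentiation in $\log\la$ preserves this bound.
Hence the scale family generated by any density with $\int(\la+\la^{-n/2-2})\pi(d\la)<\infty$ is regular, including the STK prior with $a>1$.
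The log-normal family and the two-parameter inverse gamma family are minimal exponential families with all negative moments finite.
Differentiating their densities shows that they are regular too, the latter on the set where the shape exceeds one.
All these models have $\WCP=0$.

\subsection{The inverse gamma prior with fixed shape}
Theorem \ref{thm:gen} does not say which $G$ are harmful or how small $\tau_0$ must be.
For the STK model we can be explicit.
The constant $b$ is absorbed in $\ga$ and plays no role.
Let $\mu_j=\E_G\si^{-2j}$ and
$$
s_*=\frac{2a}{\mu_1}-\frac{2(a+1)\mu_1}{\mu_2}.
$$

\begin{thm}\label{thm:stk}
Let $\pi_\ga=IG(a,b\ga)$, with the flat prior on $(\beta,\tau^2,\ga)$.\\
{\rm (a)} Let $a=2$, $n\ge7$ and $\tau_0>0$.
If $G\in\cG$ has mass $4/(n+5)$ on $(0,\tau_0^2]$ and the remaining mass on $[8(n+4)^2\tau_0^2,\infty)$, then the posterior collapses.\\
{\rm (b)} Fix $a>0$, $s>0$ and a distribution $G$ with compact support in $(0,\infty)$, and let $\tau_0^2=s/n$.
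If $s<s_*$, the posterior collapses for all sufficiently large $n$.
For every $s>0$, both $\liminf_m\CP_m$ and $\limsup_m\CP_m$ converge as $n\to\infty$ to
$$
2\Phi\Big(\kappa\sqrt{\max(1-s_*/s,\,0)}\Big)-1 .
$$
\end{thm}

In the simulation design of STK, $n=7$ and $\tau_0^2=1$.
Part (a) then applies when one third of the sampling variances are at most $1$ and the rest are at least $968$; we have not optimized this constant.
The first group may be measured as accurately as we please, so that its direct estimates all but reveal both its means and $\tau_0^2$.
Nevertheless the posterior discards them.

Part (b) shows that such extreme heterogeneity is not needed when $n$ is large.
We have $s_*>0$ exactly when the squared coefficient of variation of the precisions $\si_i^{-2}$ exceeds $1/a$, its value under the prior.
For $a=2$, any two variances with ratio above $2+\sqrt3$ achieve this with suitable weights.
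For example, $s_*\approx10.6$ if the variances are $1$ and $10$ with probabilities $0.1$ and $0.9$.
The uniform distribution on $(0.5,5)$ used by STK lies just on the harmful side, with $s_*\approx0.14$.

\section{Procedures with guaranteed coverage}\label{sec:safe}
The STK model lies between complete pooling, $\si_i^2=\ga$ for all $i$, and no pooling.
By the latter we mean independent improper priors $d\si_i^2/\si_i^2$.
This is the limit of the prior of You and Chapman (2006), and it gives the full conditional distribution used for their method by STK.
In (a), (b) and (d) below, the priors on $\beta$, $\tau^2$ and, where present, $\ga$ are flat.
Let $U_1,U_2\sim N(0,1)$ and $W\sim\chi^2_{n-1}$ be independent.

\begin{thm}\label{thm:safe}
{\rm (a)} Under complete pooling, if $\kappa\ge\sqrt2$, then $\WCP=1-c_0/\kappa^2$, where $c_0=\max_{x>0}2x^2\Phi(-x)\approx0.3314$.\\
{\rm (b)} Under no pooling, if $n\ge3$, then
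$$
\WCP\ge P\Big(\frac{U_1^2}{c_n}+\frac{nU_2^2}{W}<\kappa^2\Big),\qquad c_n=\frac{(n-1)(n-2)}{(n+2)(n+3)}.
$$
{\rm (c)} In the STK model, fix $(\beta,\tau^2)$ at estimators that are consistent for every $G\in\cG$, and give $\ga$ any distribution on $(0,\infty)$, possibly depending on the data.
Then $\WCP\ge P\{U_1^2+(n+2a)U_2^2/W<\kappa^2\}$.\\
{\rm (d)} If the distribution of the variances has a proper prior with full weak support, independent of $(\beta,\tau^2)$, then $\CP_m\to1-\alpha$ for all $G\in\cG$ and $\tau_0>0$.
\end{thm}

In (c) one may use least squares for $\beta$, and the residual mean square minus the average of the $S_i^2$, truncated at zero, for $\tau^2$.
Part (d) is a Bayesian form of the consistency theorem of Kiefer and Wolfowitz (1956).
We include it to show that finite dimension is essential in Theorem \ref{thm:gen}.
The bounds in (b) and (c) are not claimed to be sharp; at the $95\%$ level both tend to $0.853$ as $n\to\infty$.
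Table \ref{tab} shows that the worst case reverses the ranking found in the simulations of STK.

\begin{table}[htb]
\caption{Coverage (\%) of $95\%$ intervals for $n=7$. The simulated values are those reported by STK for $m=30$.}\label{tab}
\begin{center}
\begin{tabular}{lcc}
\toprule
Model for the variances & Simulated & Worst case\\
\midrule
STK, $a=2$ & 95.6,\ 95.2 & 0\\
No pooling & 93.2,\ 93.0 & $\ge58$\\
STK, $a=2$, with consistent $(\hat\beta,\hat\tau^2)$ & & $\ge70$\\
Complete pooling & & 91.4\\
Nonparametric & & 95\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}\label{sec:conc}
No choice of $a>1$, and no regular enlargement of the inverse gamma family by finitely many hyperparameters, gives the fully Bayesian intervals a positive coverage guarantee.
The failure comes from the influence of the variance prior on $\tau^2$.
It is avoided by estimating $\tau^2$ separately, which keeps the conjugate updates for $\theta_i$, $\si_i^2$ and $\ga$.

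Our results are limits in the number of areas, and collapse occurs when $\tau_0^2$ is small relative to at least some of the sampling variances.
They do not contradict the simulations of STK, and they do not say how large $m$ must be before the loss is visible.
We have not treated unequal sample sizes or covariates in the variance model.

\vspace{0.8cm}
\begin{center}{\bf Appendix}\end{center}

\noindent{\bf Preliminaries.}\ \
We drop the area index and write $t=\tau^2$, $x=X-z'\beta$, $V=(n-1)S^2$ and $v=\tau_0^2+\si^2$.
The true variance is $\si^2$, and $\la$ denotes the variance in the working model.
For $\vt=(\beta,t,Q)$, let $f_\vt$ be (\ref{f}) evaluated at the data of one area, and let $L(\vt)=\E\log f_\vt$ under the true distribution.
Here $Q$ is a sub-probability measure on $(0,\infty)$ or the measure $d\la/\la$.
The letters $C$ and $c$ denote positive constants.
In all cases,
\begin{equation}\label{env}
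f_\vt\le CV^{-n/2},\qquad f_\vt\le Ct^{-1/2}V^{-(n-1)/2},\qquad \int f_\vt\,dx\le CV^{-(n-1)/2}.
\end{equation}

These bounds give propriety under our flat priors for $m\ge p+5$.
Use $p$ areas, whose covariates are almost surely linearly independent, to integrate out $\beta$.
Three more contribute at most $C\min(1,t^{-3/2})$, with $C$ depending on the data.
For the STK model and complete pooling, $f_\vt\le\int\la^{-n/2}Q(d\la)=C\ga^{-n/2}$, so two more contribute at most $C\min(1,\ga^{-n})$.
The remaining factors are bounded.

Compactify $\RR^p$ by a sphere at infinity, let $t\in[0,\infty]$, and give the sub-probability measures the vague topology, with $d\la/\la$ added as an isolated point.
The product is compact and metrizable.
Let $\Omega$ be the closure in it of the working model.
Call $\vt$ \emph{finite} if $\beta$ and $t$ are finite and $Q\neq0$, and put $f_\vt=0$ otherwise.
The first lemma follows the arguments of Wald (1949), Kiefer and Wolfowitz (1956) and Berk (1966).

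\begin{lem}\label{lem:conc}
For $G\in\cG$, the function $L$ is jointly continuous in $\vt\in\Omega$ and $\tau_0\ge0$, with values in $[-\infty,\infty)$.
Its set $\cM$ of maximizers in $\Omega$ is compact and consists of finite points with $\beta=\beta_0$.
Almost surely, the posterior probability of every neighborhood of $\cM$ tends to one.
\end{lem}

\begin{proof}
The kernel in (\ref{f}) is at most $\la^{-n/2}e^{-V/(2\la)}$, which vanishes as $\la\to0$ and as $\la\to\infty$ and is integrable against $d\la/\la$.
Write $u_i=\tau_0U_i$.
Then at each given $(\vt,\tau_0)$, $f_\vt$ is almost surely continuous; for infinite $\beta$ this uses $P(z'c=0)=0$.
By (\ref{env}), $\log f_\vt$ has an integrable upper bound.
Near a finite point, $Q$ has mass bounded below on a fixed compact interval, so $\log f_\vt\ge-C(1+X^2+V)$.
Continuity of $L$ follows by dominated convergence at finite points and by Fatou's lemma elsewhere.

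At a finite point $\log f_\vt$ is strictly decreasing in $|x|$.
Given $(z,\si^2,V)$, $x$ is normal with mean $z'(\beta_0-\beta)$, and $|x|$ is stochastically strictly larger when this mean is nonzero.
Hence maximizers have $\beta=\beta_0$.

Let $O\supset\cM$ be open and $L^*=\max L$.
For some $\delta>0$, compactness and monotone convergence give a finite cover of $\Omega\setminus O$ by sets $N$ with $\E\sup_N\log f_\vt<L^*-2\delta$.
A maximizer has a neighborhood $N_0$ with $\E\inf_{N_0}\log f_\vt>L^*-\delta$.
Take a proper posterior from finitely many areas as the prior; it gives $N_0$ positive mass.
By the strong law, the posterior probability of $\Omega\setminus O$ is $O(e^{-\delta m})$ almost surely.
Countably many $O$ suffice.
\end{proof}

Let $\av{\cdot}$ denote the working expectation over $\la$, given $\vt$ and the data of one area, and put $\om=1/(t+\la)$.
The moments $\av{\om^j}$ and $\av{\la^{-j}}$ are continuous at finite $\vt$, by the same bound on the kernel.
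Let $F_\vt$ be the working conditional distribution function of the area mean.

\begin{lem}\label{lem:cdf}
For finite $\vt$ with $t>0$ and real $\theta$, put $u=\theta-z'\beta$ and $e=X-\theta$. Then
\begin{align}
|F_\vt(\theta)-\Phi(u/\sqrt t)|&\le\sqrt t\,(|u|+|e|)\av{\la^{-1}},\label{cdf1}\\
\min\{F_\vt(\theta),1-F_\vt(\theta)\}&\ge\Phi\Big(-\sqrt{u^2/t+e^2\av{\la^{-1}}}\Big).\label{cdf2}
\end{align}
In particular, the posterior collapses if every point of $\cM$ has $t=0$.
\end{lem}

\begin{proof}
Given $\la$, the area mean is $N(z'\beta+t\om x,\,t\la\om)$.
Thus $F_\vt(\theta)=\av{\Phi(Z)}$ with
$$
Z=\frac u{\sqrt t}\sqrt{\la\om}-\frac e{\sqrt\la}\sqrt{t\om},\qquad \la\om+t\om=1 .
$$
Since $1-\sqrt{\la\om}\le t\om\le t/\la$, we obtain (\ref{cdf1}).
The Cauchy-Schwarz inequality gives $Z^2\le u^2/t+e^2/\la$, and (\ref{cdf2}) follows because $\Phi(-\sqrt r)$ is convex and decreasing in $r$.
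Finally, $\av{\la^{-1}}$ is bounded near the compact set $\cM$.
If $t=0$ on $\cM$, then by (\ref{cdf1}), $F_\vt(\theta)$ tends to the indicator of $\theta>z'\beta_0$ as $\vt$ approaches $\cM$, for every $\theta\ne z'\beta_0$.
Now average over $\vt$ and use Lemma \ref{lem:conc}.
\end{proof}

From here on, $L$ is evaluated at $\beta=\beta_0$.
Direct differentiation gives
$$
2\partial_t\log f_\vt=x^2\av{\om^2}-\av\om=x^2\av\om^2-\partial_x(x\av\om).
$$
Suppose that $\av{\om^2}$ is bounded, uniformly in the data and locally in $t$, as it always is for $t>0$.
Then we may differentiate under the expectation and integrate by parts in $x\sim N(0,v)$ to get
\begin{equation}\label{score}
2\partial_tL=\E\big[x^2\av{\om^2}-\av\om\big]=\E^*\big[\av\om(v\av\om-1)\big].
\end{equation}
Here $\E^*$ is the expectation weighted by $x^2/v$.
Under it $\si^2\sim G$, and given $\si^2$ the variables $x^2\sim v\chi_3^2$ and $V\sim\si^2\chi^2_{n-1}$ are independent.

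\begin{lem}\label{lem:ig}
Let $Q=IG(a,g/2)$, or let $Q=d\la/\la$ and $a=g=0$. Put $\nu=n+2a$. Then
\begin{gather}
\frac{\nu-1}{x^2+V+g}\le\av{\la^{-1}}\le\frac\nu{V+g},\qquad \av{\om^2}\le\frac{\nu(\nu+2)}{(V+g)^2},\label{ig1}\\
V+g+\nu t\le\frac\nu{\av\om}\le x^2+V+g+(\nu+3)t,\label{ig2}\\
\frac\nu{\av\om}\ge x^2+V+g+\nu t-\frac{2tx^2\av{\om^2}}{\av\om}.\label{ig3}
\end{gather}
\end{lem}

\begin{proof}
The conditional density of $\la$ is proportional to
$$
\la^{-(\nu+1)/2}\om^{1/2}\exp\{-(V+g)/(2\la)-x^2\om/2\}.
$$
Put $q=\la\om=1-t\om\in(0,1]$.
Integration by parts against $1$, $\la$ and $\la q$ has no boundary terms and gives
\begin{align*}
(V+g)\av{\la^{-2}}+x^2\av{\om^2}&=(\nu+1)\av{\la^{-1}}+\av\om,\\
(V+g)\av{\la^{-1}}+x^2\av{q\om}&=\nu-1+\av q,\\
(V+g)\av\om+x^2\av{q^2\om}&=\nu-\nu t\av\om-3t\av{q\om}.
\end{align*}
The first two identities and $\om\le1/\la$ give (\ref{ig1}).
The third gives (\ref{ig2}), and together with $q^2\ge1-2t\om$ it gives (\ref{ig3}).
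\end{proof}

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:gen}.}\ \
Part (a) is proved in four steps.
Write $f_{t,\xi}=f_{t,\pi_\xi}$, and let $\Delta$ be the Laplacian on $\RR^n$.
The Fourier transform of $f_{t,\xi}$ at $w\in\RR^n$ is
\begin{equation}\label{fourier}
e^{-tw_1^2/2}M_\xi(|w|^2/2),\qquad M_\xi(r)=\int e^{-r\la}\pi_\xi(d\la).
\end{equation}

\emph{Step 1: translation is not everywhere tangent to the family.}
Suppose that $\frac12\Delta f_{0,\xi}=\sum_jk_j(\xi)\partial_{\xi_j}f_{0,\xi}$ for all $\xi\in\Xi_0$.
Since $\partial_tf=\frac12\partial_{y_1}^2f$ and $f_{0,\xi}$ is radial, the left side is continuous in $L^1$ by (C2).
By linear independence, $k=(k_1,\ldots,k_d)$ is continuous.
Peano's theorem gives a local solution of $\xi'(s)=-k(\xi(s))$ with $\xi(0)=\xi_0$.
By (\ref{fourier}), $\partial_sM_{\xi(s)}(r)=rM_{\xi(s)}(r)$, so that $M_{\xi(s)}(r)=e^{sr}M_{\xi_0}(r)$.
Then $\pi_{\xi(s)}$ is a left translate of $\pi_{\xi_0}$ for small $s>0$, contrary to the hypothesis.

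Hence there is $\xi_1\in\Xi_0$ with the following property.
Write $\pi=\pi_{\xi_1}$ and $f_*=f_{0,\xi_1}$, and let $\dot f_0,\dot f_1,\ldots,\dot f_d$ be the derivatives of $f_{t,\xi}$ at $(0,\xi_1)$ with respect to $t$ and the components of $\xi$.
Then $\Delta f_*$ is not in the span of $\dot f_1,\ldots,\dot f_d$.
These $d$ functions are radial, and the spherical average of $\dot f_0$ is $\Delta f_*/(2n)$.
It follows that $\dot f_0,\ldots,\dot f_d$ are linearly independent.

\emph{Step 2: the direction of perturbation.}
For bounded $\eta$ on $(0,\infty)$, let $h_\eta=f_{0,\eta\pi}/f_*$.
This function is radial, and $|h_\eta|\le\sup|\eta|$.
We claim that some $\eta$ satisfies
\begin{equation}\label{eta}
\int h_\eta\dot f_0<0,\qquad\int h_\eta\dot f_j=0\quad(j=1,\ldots,d).
\end{equation}
Otherwise the first of these linear functionals of $\eta$ is a combination of the others.
Then some radial $\psi=\Delta f_*-\sum_{j\ge1}k_j\dot f_j\in L^1$ has $\int h_\eta\psi=0$ for all bounded $\eta$.
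By Fubini's theorem,
$$
\int e^{-|y|^2/(2\la)}\frac{\psi(y)}{f_*(y)}\,dy
$$
converges absolutely and vanishes for $\pi$-almost all $\la$, hence on a set of positive Lebesgue measure.
In polar coordinates this is a Laplace transform in $1/(2\la)$.
Analyticity and uniqueness give $\psi=0$, contradicting Step 1.

Since $h_1=1$ and $\int\dot f_j=0$ for all $j$, we may center and scale $\eta$ so that $\int\eta\,d\pi=0$ and $|\eta|\le1$.
Put $h=h_\eta$ and $G=(1+\ep\eta)\pi$, where we are free to decrease $\ep\le1/2$.
By (C1), $G\in\cG$.

\emph{Step 3: the global maximum when $\tau_0=0$.}
For $f=f_{t,\xi}$, let $\delta=(t,\xi-\xi_1)$ and $D=\|f-f_*\|_1$.
If $D\to0$, then (\ref{fourier}) with $w_1=0$ shows that $\pi_\xi\to\pi$ weakly; here we use $n\ge2$.
Then $\xi\to\xi_1$ by (C3), and $t\to0$ by (\ref{fourier}) again.
So $D$ is bounded below outside any neighborhood of $\delta=0$, and there we use $\int h(f-f_*)\le D$.
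In a small neighborhood, (C2), Step 1 and (\ref{eta}) give $D\ge c|\delta|$ and $\int h(f-f_*)\le C|\delta|^2$, because $t\ge0$.
Therefore
$$
\int h(f-f_*)\le C_1D^2\qquad\text{for all }(t,\xi),
$$
with $C_1$ independent of $\ep$.
When $\tau_0=0$, the true density of $y$ is $(1+\ep h)f_*$.
Using $\log r\le(r-1)-(\sqrt r-1)^2$ and $\int(\sqrt f-\sqrt{f_*})^2\ge D^2/4$, we get
$$
L(t,\xi)-L(0,\xi_1)\le\ep\int h(f-f_*)-(1-\ep)\frac{D^2}4\le-\frac{D^2}{16}
$$
once $C_1\ep\le1/16$.
Every maximizing sequence thus has $\delta\to0$, and $(\beta_0,0,\pi)$ is the unique maximizer in $\Omega$.

\emph{Step 4: positive $\tau_0$.}
The conditional distribution of $\la$ is $\la^{-n/2}\pi_\xi(d\la)$ reweighted by the increasing function $(\la\om)^{1/2}\exp\{-x^2\om/2-V/(2\la)\}$.
Hence
$$
\av{\om^2}\le\av{\la^{-2}}\le\int\la^{-n/2-2}\pi_\xi(d\la)\Big/\int\la^{-n/2}\pi_\xi(d\la),
$$
which is bounded near $\xi_1$ by (C1) and Jensen's inequality.
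So (\ref{score}) applies, and by dominated convergence $\partial_tL$ is jointly continuous in $(t,\xi,\tau_0)$ near $(0,\xi_1,0)$.
Its value at that point is $\ep\int h\dot f_0<0$, so it is negative in a neighborhood.
By Step 3, compactness and the joint continuity in Lemma \ref{lem:conc}, $\cM$ converges to $(\beta_0,0,\pi)$ as $\tau_0\to0$.
By (C3), the points of $\Omega$ near this limit have $Q=\pi_\xi$ with $\xi$ near $\xi_1$.
For small $\tau_0$ every maximizer therefore has $\partial_tL<0$, and hence $t=0$.
Lemma \ref{lem:cdf} completes the proof of (a).

\medskip
For part (b), it suffices by Lemma \ref{lem:conc} to show that $(\beta_0,0,\pi_{\xi_0})\notin\cM$.
The support of $\pi_{\xi_0}$ is bounded away from zero, so $L$ can be differentiated under the expectation along translations.
At a maximizer this derivative vanishes, that is, $\E[|y|^2\av{\la^{-2}}-n\av{\la^{-1}}]=0$.
Then (\ref{score}) gives
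$$
2\partial_tL=\E\big[(y_1^2-|y|^2/n)\av{\la^{-2}}\big].
$$
At $t=0$, $\av{\la^{-2}}$ is a function of $|y|$.
Given $|y|$ and $\si^2$, the density of $y$ on its sphere is proportional to $\exp\{y_1^2(\si^{-2}-v^{-1})/2\}$, which increases strictly with $y_1^2$.
So the conditional mean of $y_1^2$ exceeds $|y|^2/n$ and $\partial_tL>0$, a contradiction. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:stk}.}\ \
Put $g=2b\ga$.
As $g\to0$ or $\infty$, $IG(a,g/2)$ tends vaguely to zero, so maximizers have $0<g<\infty$.
By (\ref{ig1}), formula (\ref{score}) holds for all $t\ge0$, and $g\partial_g\log f_\vt=a-g\av{\la^{-1}}/2$ is bounded.
Every maximizer therefore satisfies
\begin{equation}\label{kkt}
g\,\E\av{\la^{-1}}=2a,\qquad\partial_tL\le0,\qquad t\,\partial_tL=0 .
\end{equation}

For part (a), rescale so that $\tau_0^2=1$, and note that $\nu=n+4\ge11$.
By (\ref{kkt}), (\ref{ig1}) and $\E(1/\chi^2_{n-1})=1/(n-3)$,
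$$
\frac4\nu\le\E\frac g{V+g}\le\frac4{\nu+1}+\frac{n+1}{\nu+1}\cdot\frac g{8\nu^2(n-3)} .
$$
Hence $g\ge32\nu(n-3)/(n+1)\ge16\nu$, and $T=t+g/\nu\ge16$.
Let
$$
H(\si^2)=T\,\E^*[\av\om(v\av\om-1)\mid\si^2].
$$

If $\si^2\le1$, then $v\le2$.
By (\ref{ig2}), $v\av\om-1\le2/T-1<0$, and by (\ref{ig2}) and Jensen's inequality, $\E^*[\av\om\mid\si^2]\ge\nu/\{\nu+1+(\nu+3)T\}$.
Therefore
$$
4H(\si^2)\le-\frac{4\nu(T-2)}{\nu+1+(\nu+3)T}\le-\frac{56\nu}{17\nu+49}\le-\frac{616}{236}<-2.6 .
$$

If $\si^2\ge8\nu^2$, put $A=V/\nu$.
By (\ref{ig2}), $T\av\om\le1-A\av\om$.
When $v\av\om>1$, this gives
$$
T\av\om(v\av\om-1)\le(1-A\av\om)(v\av\om-1)\le\frac{(v-A)^2}{4vA},
$$
and otherwise the final bound is trivial.
Taking expectations and using $1\le v/\si^2\le1+1/(8\nu^2)$,
\begin{align*}
(n+1)H(\si^2)&\le\frac{n+1}4\Big\{\frac\nu{n-3}\Big(1+\frac1{8\nu^2}\Big)-2+\frac{n-1}\nu\Big\}\\
&=\frac14\Big\{2+\frac{28}{n-3}+\frac{15}\nu+\frac{n+1}{8\nu(n-3)}\Big\}
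\le\frac14\Big(9+\frac{15}{11}+\frac1{44}\Big)<2.6 .
\end{align*}
The two groups have masses in the ratio $4:(n+1)$, so $\partial_tL<0$.
Thus $t=0$ at every maximizer, and Lemma \ref{lem:cdf} applies.

\medskip
For part (b), choose any maximizer $(t,g)=(t_n,g_n)$ for each $n$.
By (\ref{kkt}), (\ref{ig1}) and Jensen's inequality,
$$
\E_G\frac{(\nu-1)g}{n\si^2+s/n+g}\le2a\le\frac{\nu g\mu_1}{n-3}.
$$
Both outer expressions increase with $g$ and tend to $g\mu_1$ for fixed $g$, so $g_n\to2a/\mu_1$.
The sequence $t_n$ is bounded, because $\av\om<1/t$ makes (\ref{score}) negative when $t$ exceeds all values of $v$.

Write
$$
1/\av\om=t+\si^2+\delta,\qquad\delta=V/\nu-\si^2+r,
$$
where $0\le r\le(x^2+g+3t)/\nu$ by (\ref{ig2}).
The following moments are under $\E^*$, conditional on $\si^2$ and uniform over the support of $G$.
We have $\E^*\delta=O(1/n)$, $\E^*\delta^2=2\si^4/n+o(1/n)$ and $\E^*\delta^6=O(n^{-3})$.
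The integrand in (\ref{score}) is $\psi(1/\av\om)$, where $\psi(w)=(v-w)/w^2$.
Both $1/\av\om$ and $t+\si^2$ are at least $\min(\si^2,V/\nu)$, whose negative moments of any fixed order are bounded for large $n$.
Taylor's formula and the Cauchy-Schwarz inequality therefore give
\begin{equation}\label{taylor}
\E^*\psi(1/\av\om)=\frac{s/n-t}{(t+\si^2)^2}+\psi'(t+\si^2)\E^*\delta+\tfrac12\psi''(t+\si^2)\E^*\delta^2+O(n^{-3/2}).
\end{equation}
All terms after the first are $O(1/n)$, so (\ref{kkt}) implies $t_n=O(1/n)$.

By (\ref{ig1}) and (\ref{ig2}), $\E^*[x^2\av{\om^2}/\av\om]$ is bounded.
Hence (\ref{ig2}) and (\ref{ig3}) give $\E^*r=(3\si^2+g)/n+o(1/n)$, and
$$
\E^*\delta=\{(2-2a)\si^2+g\}/n+o(1/n).
$$
Also $\psi'(t+\si^2)\to-\si^{-4}$ and $\psi''(t+\si^2)\to4\si^{-6}$.
Averaging (\ref{taylor}) over $G$,
$$
2n\,\partial_tL=(s-nt_n-g_n)\mu_2+2(a+1)\mu_1+o(1)=\mu_2(s-s_*-nt_n)+o(1).
$$
By (\ref{kkt}), $nt_n\to\max(s-s_*,0)$, and $t_n=0$ for large $n$ if $s<s_*$.
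The maximizers were arbitrary, so these statements hold uniformly over $\cM$.
This proves the assertion about collapse.

For the coverage, note that $F_\vt(\theta_1)$ is almost surely continuous at the points of $\cM$, if at $t=0$ it is defined as the indicator of $u_1>0$.
By Lemma \ref{lem:conc}, as $m\to\infty$ all limit points of the posterior distribution function at $\theta_1$ lie between the minimum and the maximum of $F_\vt(\theta_1)$ over $\cM$.
Write $u_1=U\sqrt{s/n}$ with $U\sim N(0,1)$.
By (\ref{cdf1}) and (\ref{ig1}), both extremes converge in probability as $n\to\infty$ to $\Phi(U/\sqrt{1-s_*/s})$ if $s>s_*$, and to the indicator of $U>0$ otherwise.
The interval covers $\theta_1$ exactly when the posterior distribution function at $\theta_1$ lies in $[\alpha/2,1-\alpha/2]$, and the formula follows. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:safe}.}\ \
For part (a), let $\bar\si^2=\E_G\si^2$.
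Up to a constant,
$$
-2L=\log(t+\ga)+\frac{\tau_0^2+\bar\si^2}{t+\ga}+(n-1)\Big(\log\ga+\frac{\bar\si^2}\ga\Big),
$$
so the unique maximizer is $(t,\ga)=(\tau_0^2,\bar\si^2)$.
With $B=\bar\si^2/(\bar\si^2+\tau_0^2)$, the limiting interval is $z'\beta_0+(1-B)x\pm\kappa\tau_0\sqrt B$.
Given $\si^2$, the error of its center is normal with mean zero and variance $\tau_0^2B\rho$, where $\rho=B+(1-B)\si^2/\bar\si^2$ has mean one.
Hence
$$
1-\lim_m\CP_m=\E\,2\Phi(-\kappa/\sqrt\rho)\le\E\,c_0\rho/\kappa^2=c_0/\kappa^2 .
$$
For sharpness we use a two-point distribution, as in Armstrong et al.\ (2022).
A point $x_0$ attaining $c_0$ solves $2\Phi(-x)=x\phi_1(x)$, so $x_0<\sqrt2\le\kappa$ by Mills' inequality.
Let $\rho$ have mean one and take the values $\ep$ and $\kappa^2/x_0^2$.
This is realized by any $B\in(0,\ep)$, with $\si^2=(\rho-B)/(1-B)$ and $\tau_0^2=(1-B)/B$.
The noncoverage tends to $c_0/\kappa^2$ as $\ep\to0$.

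\medskip
For part (b), we first show that $t\ge c_n\tau_0^2$ on $\cM$.
Let $0<t\le c_n\tau_0^2$, fix $\si^2$, and put $\rho=\tau_0^2/v$.
Under $\E^*$, let $W=V/\si^2$ and $Y=W+x^2/v\sim\chi^2_{n+2}$.
By (\ref{ig2}) and strict convexity of the reciprocal, almost surely
$$
v\av\om\ge\frac n{Y+\rho\{(n+3)c_n-W\}}>\frac nY+n\rho\,\frac{W-(n+3)c_n}{Y^2}.
$$
We have $\E^*Y^{-1}=1/n$, $\E^*(W/Y^2)=(n-1)/\{n(n+2)\}$ and $\E^*Y^{-2}=1/\{n(n-2)\}$.
So the right side has mean one, and $\E^*[v\av\om\mid\si^2]>1$.
Jensen's inequality now shows that (\ref{score}) is positive.
Thus $L$ is strictly increasing on $[0,c_n\tau_0^2]$, as claimed.

Consider the event
$$
\frac{u_1^2}{c_n\tau_0^2}+\frac{n(X_1-\theta_1)^2}{(n-1)S_1^2}<\kappa^2,
$$
which has the probability stated in the theorem.
On this event, (\ref{cdf2}) and (\ref{ig1}) show that $F_\vt(\theta_1)$ stays in a compact subset of $(\alpha/2,1-\alpha/2)$ for $\vt$ near $\cM$.
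By Lemma \ref{lem:conc}, $\theta_1$ is covered for all large $m$, and Fatou's lemma gives the bound.

\medskip
Part (c) follows from (\ref{cdf2}) in the same way, since $(\beta,t)\to(\beta_0,\tau_0^2)$ in probability and $\av{\la^{-1}}\le(n+2a)/V$ for every $\ga$.

\medskip
For part (d), $\Omega$ contains $\vt_0=(\beta_0,\tau_0^2,G)$.
By the information inequality, every maximizer has $f_{t,Q}=f_{\tau_0^2,G}$, and the Fourier transform as in (\ref{fourier}) then gives $\cM=\{\vt_0\}$.
The posterior distribution function at $\theta_1$ thus converges almost surely to $F_{\vt_0}(\theta_1)$, which is uniform on $(0,1)$. \qed

\end{document}
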